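# A short proof of the general SLLN for the one-dimensional class cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wierman and Xiang (2008) proved a Strong Law of Large Numbers (SLLN) for the domination number of the class cover catch digraph of two samples with continuous densities on a compact interval. Their proof rests on an earlier SLLN for uniform data, which rests in turn on an exact distribution. This note gives a direct proof that uses neither result. We compute the limiting mean contribution of one gap between sample points and then apply the bounded differences inequality. The argument holds for arbitrary densities on the real line.

## 1. Introduction

The class cover problem arises in pattern classification, where one class of observations is to be described by a few balls that avoid a second class. Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent real random variables, the $X$-points having density $f_X$ and the $Y$-points density $f_Y$. The *covering ball* of an $X$-point $x$ is
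$$B(x)=\Big\{w\in\mathbf R:\ |w-x|<\min_j|Y_j-x|\Big\}.$$
Let $\Gamma_{n,m}$ be the least number of covering balls that together contain all the $X$-points. Equivalently, $\Gamma_{n,m}$ is the *domination number* of the *class cover catch digraph*, which has an arc from each $X$-point to the $X$-points in its ball. See Marchette (2004, Ch. 4) for the statistical background.

For uniform data, the distribution of $\Gamma_{n,m}$ was determined by Priebe et al. (2001). DeVinney and Wierman (2002) combined it with a Poisson representation and Chernoff bounds to show that, when $m=\lfloor rn\rfloor$, the ratio $\Gamma_{n,m}/n$ tends almost surely to
$$g(r)=\frac{r(12r+13)}{3(r+1)(4r+3)}.$$
Wierman and Xiang (2008) then obtained the following extension.

**Theorem 1.** *If $f_X$ and $f_Y$ are continuous densities on a compact interval $J$, and $m/n\to r\in(0,\infty)$, then*
$$\lim_{n\to\infty}\frac{\Gamma_{n,m}}{n}=\int_J g\left(r\,\frac{f_Y(y)}{f_X(y)}\right)f_X(y)\,dy\quad a.s.$$

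Their proof first reworks the uniform SLLN to allow $m/n\to r$. It then treats piecewise constant densities by cutting the interval and controlling the boundary effects, and reaches continuous densities by a coupling. Ceyhan et al. (2021) later obtained laws of large numbers in higher dimensions, again passing from Poisson to uniform to non-uniform data.

Several ideas used below come from earlier work. The decomposition into gaps, each needing at most two balls, is due to Priebe et al. (2001). For the criterion for two balls, and its probability as an integral over the two extreme points, see that paper and Ceyhan (2008, Section 4). We prove these facts again in the form we need. Rescaling about a typical sample point and then using concentration is a standard method in geometric probability. See Henze and Penrose (1999) for localization in a two-sample problem, and Penrose (2007) for general strong laws, whose limits are expressed as Poisson expectations. The contribution here is a direct calculation that gives both the convergence of the mean and its value, with no intermediate model.

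## 2. Result and proof sketch

We prove Theorem 1 with no regularity assumption on the densities.

**Theorem 2.** *Let $f_X$ and $f_Y$ be any probability densities on $\mathbf R$, and let $m=m(n)\ge1$ satisfy $m/n\to r\in[0,\infty)$. Then*
$$\lim_{n\to\infty}\frac{\Gamma_{n,m}}{n}=\int_{\mathbf R} g\left(r\,\frac{f_Y(y)}{f_X(y)}\right)f_X(y)\,dy\quad a.s.,$$
*where the integrand is $0$ when $f_X(y)=0$.*

**Proof sketch.** The $Y$-points cut the line into gaps. Consider a gap of length $\ell$ whose extreme $X$-points lie at distances $a$ and $b$ from its two ends. It needs a second ball exactly when $\ell\ge\max(2a+b,a+2b)$ and a certain set of length $\frac32(a+b)$ contains no $X$-point.

That length does not involve $\ell$. So, at the scale $1/n$, where the densities are nearly constant, $\ell$ enters only through a threshold. The rescaled gap length is asymptotically exponential. Integrating it out first leaves only integrals of exponential functions, and these give $g$.

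Finally, moving one point changes $\Gamma_{n,m}$ by a bounded amount, so convergence of the mean implies almost sure convergence. Section 3 gives the full proof.

**Remark 1.** Beyond elementary probability and integration, we use two textbook facts.

(a) *Bounded differences* (McDiarmid, 1989, Lemma 1.2). Let $Z=(Z_1,\dots,Z_N)$ have independent coordinates, and let $F$ be a measurable function that changes by at most $c$ when any one coordinate is changed. Then, for $\lambda>0$,
$$P\big(|F(Z)-EF(Z)|\ge\lambda\big)\le2\exp\big(-2\lambda^2/(Nc^2)\big).$$

(b) *Lebesgue points* (Rudin, 1987, Theorem 7.7). If $f$ is integrable on $\mathbf R$, then almost every $y$ satisfies
$$\lim_{\eta\downarrow0}\frac1\eta\int_y^{y+\eta}|f(x)-f(y)|\,dx=0.\tag{1}$$

Since (1) is immediate at a point of continuity, Theorem 1 needs only (a).

## 3. Detailed proof

### 3.1. Covering one gap

A *gap* is a connected component of $\mathbf R\setminus\{Y_1,\dots,Y_m\}$. If $x$ is an $X$-point in the gap $I=(y,z)$, where an endpoint may be infinite, then
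$$B(x)=I\cap(2x-z,\ 2x-y).\tag{2}$$
Let $\gamma(I)$ be the least number of covering balls needed for the $X$-points in $I$. By (2), it depends only on $I$ and those points, and
$$\Gamma_{n,m}=\sum_I\gamma(I).\tag{3}$$
On the null event that an $X$-point equals a $Y$-point, we take (3) as the definition of $\Gamma_{n,m}$.

For $a,b>0$, put $h(a,b)=\max(2a+b,\ a+2b)$. When $h(a,b)\le\ell$, define
$$V_\ell(a,b)=(0,a)\ \cup\ \Big(\frac{\ell-b}2,\frac{\ell+a}2\Big)\ \cup\ (\ell-b,\ell).$$
The condition $h(a,b)\le\ell$ says precisely that $a\le(\ell-b)/2$ and $(\ell+a)/2\le\ell-b$. Thus the three intervals are disjoint, none of them contains $a$ or $\ell-b$, and their total length is
$$|V_\ell(a,b)|=\tfrac32(a+b).\tag{4}$$

**Lemma 1.** *Every gap has $\gamma\le2$. A gap $(0,\ell)$ with $\ell<\infty$ has $\gamma=2$ if and only if there are $X$-points $a$ and $\ell-b$ in it such that $h(a,b)\le\ell$ and $V_\ell(a,b)$ contains no $X$-point. These two points are then its smallest and largest $X$-points.*

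**Proof.** Split a bounded gap at its midpoint. By (2), the $X$-points in either half are covered by the ball of the one nearest the midpoint. In an unbounded gap, the ball of the $X$-point farthest from the finite endpoint suffices. Hence $\gamma\le2$.

Now let $a$ and $\ell-b$ be the smallest and largest $X$-points in $(0,\ell)$. By (2), $B(x)$ contains both exactly when $x$ lies in $W=((\ell-b)/2,(\ell+a)/2)$. So $\gamma=2$ exactly when $W$ contains no $X$-point.

In that case $a\notin W$ forces $a\le(\ell-b)/2$, and $\ell-b\notin W$ forces $\ell-b\ge(\ell+a)/2$. Hence $h(a,b)\le\ell$, and $V_\ell(a,b)$ contains no $X$-point. Conversely, the stated condition makes $a$ and $\ell-b$ the extreme points and leaves $W$ without $X$-points. □

### 3.2. The mean contribution of a gap

Assume $r>0$. Let $\mu_n(y)$ be the expected value of $\gamma$ for the gap with left endpoint $Y_1$, when $Y_1$ is fixed at $y$.

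**Lemma 2.** *Suppose that $f_Y(y)>0$ and that both densities satisfy (1) at $y$. Put $s=f_X(y)$ and $t=rf_Y(y)$. Then*
$$\lim_{n\to\infty}\mu_n(y)=\frac{s(13s+12t)}{3(s+t)(3s+4t)}.$$

**Proof.** Apply the map $x\mapsto n(x-y)$ to all points, which does not change $\gamma$. The gap becomes $(0,L_n)$, where $L_n\in(0,\infty]$ is independent of the $X$-points. By (1), for each finite $\ell>0$,
$$P(L_n\ge\ell)=\Big(1-\int_y^{y+\ell/n}f_Y\Big)^{m-1}\longrightarrow e^{-t\ell}.\tag{5}$$

Each $X$-point now has density $p_n/n$, where $p_n(w)=f_X(y+w/n)$. It misses a Borel set $A$ with probability $q_n(A)=1-\frac1n\int_Ap_n$. Let $\varphi_n(\ell)$ be the expected value of $\gamma$ for a fixed gap $(0,\ell)$, so that $\mu_n(y)=E\varphi_n(L_n)$. Since $E\gamma=P(\gamma\ge1)+P(\gamma=2)$, Lemma 1 gives, for finite $\ell$,
$$\varphi_n(\ell)=1-q_n\big((0,\ell)\big)^n+\frac{n(n-1)}{n^2}\iint_{h(a,b)\le\ell}p_n(a)\,p_n(\ell-b)\,q_n\big(V_\ell(a,b)\big)^{n-2}\,da\,db.$$
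Here $n(n-1)$ counts the choices of indices for the two extreme points, and all integrals in $a$ and $b$ are over positive values. In view of (4), we compare $\varphi_n$ with
$$\varphi(\ell)=\int_0^\ell se^{-sa}\,da+\iint_{h(a,b)\le\ell}s^2e^{-3s(a+b)/2}\,da\,db,\qquad 0<\ell\le\infty.$$
Both functions take values in $[0,2]$, since $\varphi\le1+\frac49$.

Fix $K<\infty$. By (1), $\epsilon_n:=\int_0^K|p_n-s|\to0$. For Borel $A\subset(0,K)$ we have $|\int_Ap_n-s|A||\le\epsilon_n$, so $q_n(A)^n$ and $q_n(A)^{n-2}$ tend to $e^{-s|A|}$ uniformly in $A$. Also,
$$\int_0^K\!\!\int_0^K|p_n(u)p_n(v)-s^2|\,du\,dv\le\epsilon_n(2sK+\epsilon_n)\longrightarrow0.$$
As $0\le q_n\le1$, these two facts show that $\varphi_n\to\varphi$ uniformly on $(0,K]$. By (5),
$$\limsup_{n\to\infty}\big|E\varphi_n(L_n)-E\varphi(L_n)\big|\le2\lim_{n\to\infty}P(L_n\ge K)=2e^{-tK}.$$
Since $t>0$ and $K$ is arbitrary, it remains only to find the limit of $E\varphi(L_n)$.

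By Fubini's theorem, (5) and dominated convergence,
$$\begin{aligned}
E\varphi(L_n)&=\int_0^\infty se^{-sa}P(L_n\ge a)\,da+\iint s^2e^{-3s(a+b)/2}P\big(L_n\ge h(a,b)\big)\,da\,db\\
&\longrightarrow\frac s{s+t}+\iint s^2e^{-3s(a+b)/2-t\,h(a,b)}\,da\,db.
\end{aligned}$$
The last integrand is symmetric in $a$ and $b$. On the half $a>b$, write $a=b+c$, so that $a+b=2b+c$ and $h(a,b)=3b+2c$. The limit therefore equals
$$\frac s{s+t}+2s^2\int_0^\infty e^{-3(s+t)b}\,db\int_0^\infty e^{-(3s/2+2t)c}\,dc=\frac s{s+t}+\frac{4s^2}{3(s+t)(3s+4t)},$$
which is the stated value. □

### 3.3. Almost sure convergence

**Proof of Theorem 2.** If $r=0$, the result follows from $\Gamma_{n,m}\le2(m+1)$ and $g(0)=0$. So let $r>0$, and take $n$ large enough that $m\ge2$.

Almost surely, each gap except the leftmost has exactly one $Y_j$ as its left endpoint. By (3) and the symmetry among the $Y$-points,
$$\frac{E\Gamma_{n,m}}n=\frac mn\int\mu_n(y)f_Y(y)\,dy+O(1/n).$$
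We have $0\le\mu_n\le2$, and Lemma 2 applies at almost every $y$ with $f_Y(y)>0$. With $s=f_X(y)$ and $t=rf_Y(y)$, dominated convergence gives
$$\frac{E\Gamma_{n,m}}n\longrightarrow\int_{\{f_Y>0\}}\frac{st(13s+12t)}{3(s+t)(3s+4t)}\,dy=\int_{\mathbf R}g\left(r\,\frac{f_Y(y)}{f_X(y)}\right)f_X(y)\,dy.\tag{6}$$

Deleting or inserting an $X$-point alters at most one term of (3). Deleting or inserting a $Y$-point at most merges two gaps or splits one. Every term lies in $[0,2]$, so each such operation changes the sum by at most $4$, and moving one point changes it by at most $8$. By the bounded differences inequality, for every $\epsilon>0$,
$$P\big(|\Gamma_{n,m}-E\Gamma_{n,m}|\ge\epsilon n\big)\le2\exp\left(-\frac{\epsilon^2n^2}{32(n+m)}\right).$$
Since $m=O(n)$, these bounds are summable in $n$. The Borel–Cantelli lemma gives $(\Gamma_{n,m}-E\Gamma_{n,m})/n\to0$ almost surely, and (6) completes the proof. □

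## 4. Summary

The SLLN of Wierman and Xiang (2008) follows from the mean contribution of a single gap and one concentration inequality. The exact distribution for uniform data, the Poisson representation and the transfer back from it, the piecewise constant case and the coupling are all avoided. The uniform SLLN of DeVinney and Wierman (2002), including the formula for $g$, is obtained as a special case. So are the extensions indicated in Remarks 1 and 3 of Wierman and Xiang (2008), to densities with discontinuities, vertical asymptotes or unbounded support.
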